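\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\epsilon}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates in Conditional Moment Models via a\\ Discrepancy Principle with Learned Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

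\begin{document}
\maketitle

\begin{abstract}
We consider the minimum-norm solution of a conditional moment restriction under realizability, closedness, and a source condition of unknown order $\beta$. Let the hypothesis and critic classes have entropy exponents $p$ and $q\ne2$, and put $b=\min\{\beta,1\}$. We construct a discrepancy rule whose squared strong error is $O(n^{-2b/\Lambda})$, where
\[
\Lambda=\max\bigl\{2+2b+\min\{pb,q(1+b)\},\ \ 2+q+b\max\{2,q\},\ \ p(1+b)\bigr\}.
\]
The one-step guarantee of Tan and Syrgkanis (2026) has $(1+b)(2+\max\{p,q\})$ in place of $\Lambda$, so the new rate is faster by a power of $n$ for all $\beta,p,q$. The weak error also improves whenever $p\ne q$. The rule has an explicit threshold and needs no bound on a critical radius. Matching lower bounds show that both rates are minimax for all $\beta\le1$, and for $\beta>1$ unless $p<q<2$. As a consequence, doubly robust inference is valid over larger nuisance classes.
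\end{abstract}

\section{Introduction}

Nonparametric instrumental variable (IV) regression, proximal causal inference, and several missing-data models lead to an equation
\[
\T h_0=r_0,
\]
in which $\T$ is an unknown conditional expectation operator and $r_0$ is also unknown. Adversarial methods search a hypothesis class $\cH$ for a function whose residual no critic in a class $\cF$ can detect. An estimate is judged by its strong error $\|\hat h-h_0\|$ and its weak error $\|\T(\hat h-h_0)\|$.

Suppose that $h_0\in\cH$, that $\cF$ contains the residuals $\T(h_0-h)$, and that $h_0$ satisfies a source condition of order $\beta$. With $b=\min\{\beta,1\}$, the Tikhonov regularized adversarial estimator then satisfies
\begin{equation}\label{eq:old}
\|\hat h-h_0\|^2=O\bigl(\delta_n^{2b/(1+b)}\bigr),\qquad
\|\T(\hat h-h_0)\|^2=O(\delta_n^2),
\end{equation}
where $\delta_n$ bounds the critical radii of $\cH$, $\cF$, and related classes \citep{bennett2023source}. \citet[Theorems 3.1 and 3.15]{tan2026} obtain \eqref{eq:old} without knowledge of $\beta$ by decreasing the penalty until the adversarial loss falls to the order of $\delta_n^2$. Their rule takes $\delta_n$, multiplied by unspecified constants, as an input.

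We show that the strong rate in \eqref{eq:old} can be improved for every pair of polynomial entropy exponents. A critical radius counts functions at the resolution of the weak error. To locate $h_0$, however, it suffices to distinguish hypotheses at the much coarser resolution of the strong error. We use a preliminary sample to learn one critic for each point of a coarse net of $\cH$. These critics are few, so the discrepancy can be compared with a threshold well below $\delta_n^2$. They can be learned accurately because the first-stage responses are differences of nearby hypotheses, which have small variance.

The paper contains three results.
\begin{itemize}
\item A discrepancy rule attains a strong rate polynomially faster than \eqref{eq:old}, and a faster weak rate whenever the two exponents differ (Theorem~\ref{thm:upper}). It uses only the data, the moment function, and the two classes.
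\item Both rates are minimax for a least favorable pair of classes, apart from one parameter range with $\beta>1$ that we leave open (Theorem~\ref{thm:lower}).
\item The doubly robust estimator built from these fits is asymptotically normal under weaker entropy restrictions than before (Corollary~\ref{cor:dr}).
\end{itemize}
The results concern statistical accuracy. The estimator enumerates nets, and we make no claim of computational efficiency.

Section~\ref{sec:pre} describes the model. Section~\ref{sec:main} defines the estimator and states the results, and Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\subsection{Related Work}

\paragraph{Nonparametric instrumental variables.}
Minimax rates are classical when the smoothness of $h_0$ is linked to the operator \citep{hall2005,chen2011}. For general classes, the critical-radius analysis goes back to \citet{dikkala2020}. Source conditions have since been used for two-stage, debiased, kernel, and least-squares variants \citep{li2024,ghassami2025,olivas2025,shen2026}. To our knowledge, \eqref{eq:old} is the best previous bound under realizability, closedness, and a source condition alone. Faster rates are known when further functions are realizable. \citet{bennett2023minimax} require $\cF$ to contain a solution of $\T^*f=h_0$, and the iterated estimators of \citet{bennett2023source} and \citet{tan2026} require $\cH$ to contain the population Tikhonov iterates. We assume neither.

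\paragraph{Discrepancy principles and estimation by testing.}
The stopping rule is due to \citet{morozov1966}. Our analysis of the search follows the variational argument of \citet{hofmann2012} and parallels Theorem 3.1 of \citet{tan2026}. Combining a penalty with many simultaneous tests is the idea behind multiscale estimators \citep{frick2012,grasmair2018}. Counting tests by metric entropy originates with \citet{lecam1973} and \citet{birge1983}.

\paragraph{Dual functions and inference.}
\citet{bennett2023minimax} interpret a solution of $\T^*f=h_0$ as a Lagrange multiplier. Our learned critics are local substitutes for this multiplier. They solve a constrained version of the weak-norm Riesz regression that \citet{bennett2026} and \citet{shen2026} use for inference. The new steps are to solve this problem at every point of a coarse net, to exploit the small variance of the local first stage, and to show that the resulting rates cannot be improved.

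\section{Preliminaries}\label{sec:pre}

\textbf{Problem formulation.} We adopt the setting of \citet{tan2026}. The variables $X$ and $Z$ are functions of an observation $W$, and $\tilde\cH\subset L_2(X)$ and $\tilde{\mathcal Q}\subset L_2(Z)$ are closed subspaces. The contraction $\T:\tilde\cH\to\tilde{\mathcal Q}$ is defined by $\ip{\T h}{f}=\E[h(X)f(Z)]$. For a known map $m(W;f)$ that is linear in $f$, the target $h_0$ is the solution of least norm of
\[
\E[m(W;f)-h_0(X)f(Z)]=0\qquad\text{for all }f\in\tilde{\mathcal Q},
\]
which we assume to be solvable. IV regression corresponds to $m(W;f)=Yf(Z)$ and the full $L_2$ spaces. The classes $\cH\subset\tilde\cH$ and $\cF\subset\tilde{\mathcal Q}$ are known and need not be convex.

\begin{assumption}[Source condition]\label{a:source}
$h_0=(\T^*\T)^{\beta/2}w_0$ for some $\beta>0$ and $\|w_0\|\le R$.
\end{assumption}

\begin{assumption}[Realizability and closedness]\label{a:closed}
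$h_0\in\cH$, and $\T(h_0-h)\in\cF$ for every $h\in\cH$.
\end{assumption}

\begin{assumption}[Boundedness and continuity]\label{a:bounded}
$|h|\le1$, $|f|\le1$, and $|m(W;f)|\le1$ for all $h\in\cH$ and $f\in\cF$. Moreover, $\E[m(W;f)^2]\le L\|f\|^2$ on the linear span of $\cF$.
\end{assumption}

\begin{assumption}[Entropy]\label{a:entropy}
Let $N(t,\cA)$ be the size of a smallest sup-norm $t$-net contained in $\cA$. For some $A,p,q>0$ and all $t\in(0,1]$,
\[
\log N(t,\cH)\le At^{-p},\qquad \log N(t,\cF)\le At^{-q}.
\]
\end{assumption}

Any known common bound can be rescaled to one. These conditions differ from those behind \eqref{eq:old} in two respects. First, mean-square continuity is imposed on the span of $\cF$, which is automatic in IV regression with bounded $Y$. Second, complexity is measured by entropy. A H\"older ball of smoothness $s$ on $[0,1]^d$ has exponent $d/s$. Such balls show that Assumption~\ref{a:entropy} cannot guarantee a critical radius below the order $n^{-1/(2+\max\{p,q\})}$, and we use this value of $\delta_n$ in all comparisons.

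\textbf{Notation.} We have two independent samples $I_\pre$ and $I_{\mathrm{fit}}$, each consisting of $n$ independent copies of $W$. Unmarked norms and inner products are population $L_2$ quantities. The subscripts $\pre$ and $n$ mark their empirical versions on $I_\pre$ and $I_{\mathrm{fit}}$. Define
\[
\cU=\{c(h-h'):c\in[0,1],\ h,h'\in\cH\},\qquad
\cV=\{c(f-f'):c\in[0,1],\ f,f'\in\cF\}.
\]
Closedness gives $\T\cU\subset\cV$. For $r$ in the grid $\mathcal S_n=\{2^{-k}:0\le k\le\log_2n\}$, let $\cH_r$, $\cU_r$, and $\cV_r$ be smallest sup-norm $r$-nets of these classes, with $0$ adjoined to the last two.

\section{Adaptive Regularization with Learned Critics}\label{sec:main}

\subsection{A Discrepancy Principle with Explicit Noise Levels}

Let $\mathfrak G$ be a list of $K_n$ finite families of critics in the convex hull of $\cV$. The families may depend on $I_\pre$. Write $\zeta_{h,f}=m(W;f)-h(X)f(Z)$, so that $|\zeta_{h,f}|\le4$. Each family receives its own noise level, and the discrepancy is the largest normalized violation:
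\begin{equation}\label{eq:D}
A_n(\cG)=\frac{8\log(nK_n|\cG|)}{n},\qquad
D_n(h)=\max_{\cG\in\mathfrak G}\ \max_{f\in\cG}\
\frac{\bigl(\E_n[\zeta_{h,f}-\zeta_{h,f}^2/8]\bigr)_+}{A_n(\cG)}.
\end{equation}

\begin{algo}\label{alg}
For $\lambda=n,n/2,n/4,\ldots$, find $\hat h_\lambda\in\cH$ that minimizes $D_n(h)+\lambda\|h\|_n^2$ to within $1/4$. Stop as soon as $D_n(\hat h_\lambda)\le2$ or $\lambda\le1/2$, and return $\hat h=\hat h_\lambda$.
\end{algo}

The objective is continuous on a class that is separable in the sup norm, so measurable choices exist.

\begin{proposition}[Oracle guarantee]\label{prop:oracle}
Under Assumptions~\ref{a:closed} and~\ref{a:bounded}, $D_n(h_0)\le1$ with probability at least $1-1/n$. On this event $D_n(\hat h)\le2$. If in addition some $\Delta\ge1/n$ satisfies
\begin{equation}\label{eq:var}
\tfrac12\|h-h_0\|^2\le\|h\|_n^2-\|h_0\|_n^2+\Delta\{1+D_n(h)\}
\qquad\text{for all }h\in\cH,
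\end{equation}
then $\|\hat h-h_0\|^2\le26\Delta$.
\end{proposition}

The algorithm does not use $\Delta$, and adding families affects the noise levels only through $\log K_n$. We can therefore include critics designed for every scale and select the useful ones in the analysis.

\subsection{Adaptive Estimator with Learned Critics}

For $r\in\mathcal S_n$ and $u\in\cU_r$, estimate $\T u$ on the preliminary sample by
\[
\hat f_{u,r}\in\arg\min_{f\in\cV_r}\E_\pre[(u(X)-f(Z))^2],\qquad \hat f_{0,r}=0 .
\]
The list $\mathfrak G$ consists of the following families, for all $r,s,t\in\mathcal S_n$. Thus $K_n=O(\log^3n)$.
\begin{enumerate}
\item \emph{Net critics:} the family $\cV_r$.
\item \emph{Regression critics:} the family $\cG_r=\{\hat f_{u,r}:u\in\cU_r\}$.
\item \emph{Dual critics:} the family $\cG_{r,s,t}=\{f_g:g\in\cH_s\}$, where
\begin{gather}
(u_g,f_g)\in\arg\min_{(u,f)\in\mathcal C_{r,s,t}}
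\bigl\{\|f\|_\pre^2-2(r/s)^2\ip{g}{u}_\pre\bigr\},\label{eq:dual}\\
\mathcal C_{r,s,t}=\operatorname{conv}\bigl\{(u,\hat f_{u,r}):u\in\cU_r,\ \|u\|_\pre\le s,\ \|\hat f_{u,r}\|_\pre\le t\bigr\}.\nonumber
\end{gather}
\end{enumerate}
Problem \eqref{eq:dual} is a convex quadratic program over a simplex, and we take its solution with the smallest Euclidean norm of weights. When $g$ is close to $h_0$ and the scales are right, $(s/r)^2f_g$ acts on $\cU$ like a solution of $\T^*f=h_0$.

The rates are governed by the exponents
\begin{gather*}
\Lambda_1=2+2b+\min\{pb,q(1+b)\},\qquad
\Lambda_2=2+q+b\max\{2,q\},\qquad
\Lambda_3=p(1+b),\\
\Lambda=\max\{\Lambda_1,\Lambda_2,\Lambda_3\},\qquad
\Gamma=\max\Bigl\{2+\min\{p,q\},\ \frac{\Lambda_2}{1+b},\ p\Bigr\}.
\end{gather*}

\begin{theorem}[Adaptive rates]\label{thm:upper}
Let Assumptions~\ref{a:source}--\ref{a:entropy} hold with $q\ne2$. There is a constant $C$, depending only on $(\beta,R,L,A,p,q)$, such that for all $n\ge2$ the output of Algorithm~\ref{alg} satisfies
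\[
\|\hat h-h_0\|^2\le Cn^{-2b/\Lambda},\qquad
\|\T(\hat h-h_0)\|^2\le Cn^{-2/\Gamma}
\]
with probability at least $1-C/n$, and also in expectation. For $q=2$ the bounds hold with an extra factor $C_\eta n^{\eta}$, for every $\eta>0$.
\end{theorem}

The bounds \eqref{eq:old} have the same form, with $\Gamma_0=2+\max\{p,q\}$ and $\Lambda_0=(1+b)\Gamma_0$. Each of $\Lambda_1,\Lambda_2,\Lambda_3$ is strictly less than $\Lambda_0$. Also $\Gamma\le\Gamma_0$, with equality only when $p=q$. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\caption{Squared errors for $\beta=1$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Strong error}&\multicolumn{2}{c}{Weak error}\\
$(p,q)$&Bound \eqref{eq:old}&Theorem~\ref{thm:upper}&Bound \eqref{eq:old}&Theorem~\ref{thm:upper}\\
\midrule
$(1,1)$&$n^{-1/3}$&$n^{-2/5}$&$n^{-2/3}$&$n^{-2/3}$\\
$(1/2,1)$&$n^{-1/3}$&$n^{-2/5}$&$n^{-2/3}$&$n^{-4/5}$\\
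$(3,1)$&$n^{-1/5}$&$n^{-1/3}$&$n^{-2/5}$&$n^{-2/3}$\\
$(4,1/2)$&$n^{-1/6}$&$n^{-1/4}$&$n^{-1/3}$&$n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The classical mildly ill-posed model gives another comparison. Smoothness $s$ in dimension $d$ and an operator that smooths by $a$ derivatives correspond to $p=d/s$, $q=d/(s+a)$, and $\beta=s/a$. For $d/2<s\le a$, Theorem~\ref{thm:upper} gives the familiar rate $n^{-2s/(2s+2a+d)}$ \citep{hall2005,chen2011}. The bound \eqref{eq:old} gives only $n^{-2s^2/\{(2s+d)(s+a)\}}$.

\subsection{Minimax Lower Bounds}

\begin{theorem}[Optimality]\label{thm:lower}
For every $p,q>0$ there are classes $\cH$ and $\cF$, independent of $n$ and $\beta$, that satisfy Assumption~\ref{a:entropy} for some $A$ and have the following property. Let $\mathcal P_\beta$ be the set of IV models with $|Y|\le1$ that satisfy Assumptions~\ref{a:source}--\ref{a:bounded} with $R=L=1$. Suppose that $\beta\le1$, or $q\le p$, or $q\ge2$. Then there is $c>0$ such that, for all large $n$, every estimator with $|\hat h|\le1$ obeys
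\[
\sup_{P\in\mathcal P_\beta}\E\|\hat h-h_0\|^2\ge cn^{-2b/\Lambda},\qquad
\sup_{P\in\mathcal P_\beta}\E\|\T(\hat h-h_0)\|^2\ge cn^{-2/\Gamma}.
\]
\end{theorem}

The estimator need not take values in $\cH$. Clipping never increases the strong error, so the restriction $|\hat h|\le1$ matters only for the weak bound. Particular classes with additional structure may allow faster rates.

Each exponent comes from a separate obstacle. The exponent $\Lambda_1$ is the cost of outcome noise and is present even when $\T$ is known. The exponent $\Lambda_2$ is the cost of finding the instrument that moves a given direction of $\cH$. The exponent $\Lambda_3$ is the cost of finding the direction of $\cH$ that a given instrument moves.

\subsection{Application to Doubly Robust Estimation}

Consider $\theta_0=\E[\tilde m(W;h_0)]$ for a known linear map $\tilde m$. The dual function $\nu_0\in\tilde{\mathcal Q}$ is the least-norm solution of $\E[\tilde m(W;h)-\nu_0(Z)h(X)]=0$ for all $h\in\tilde\cH$. This problem has the form of Section~\ref{sec:pre} with $X$ and $Z$ exchanged. Let $\hat\nu$ be the output of Algorithm~\ref{alg} for it, and mark its parameters with primes. On a third independent sample of size $n$, let $\hat\theta$ be the average of $\psi(W;\hat h,\hat\nu)$, where
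\[
\psi(W;h,\nu)=\tilde m(W;h)+m(W;\nu)-h(X)\nu(Z).
\]

\begin{corollary}\label{cor:dr}
Let Assumptions~\ref{a:source}--\ref{a:entropy} hold for both problems. Suppose that, for some $\iota>0$, $\E[\tilde m(W;h-h_0)^2]\le C\|h-h_0\|^\iota$ and $\E[m(W;\nu-\nu_0)^2]\le C\|\nu-\nu_0\|^\iota$ on the two hypothesis classes. If $\sigma_0^2=\operatorname{Var}\psi(W;h_0,\nu_0)\in(0,\infty)$ and
\[
\max\Bigl\{\frac b\Lambda+\frac1{\Gamma'},\ \frac{b'}{\Lambda'}+\frac1\Gamma\Bigr\}>\frac12,
\]
then $\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N(0,\sigma_0^2)$.
\end{corollary}

Suppose that one of the source parameters is at least one. Corollary 3.20 of \citet{tan2026} then requires $\delta_n=o(n^{-1/3})$, which means that all four entropy exponents are below $1$. Corollary~\ref{cor:dr} allows any common exponent below $\sqrt5-1$. It also allows any hypothesis exponents below $3$ when the critic exponents are small enough.

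\section{Conclusion}\label{sec:end}

A single critical radius does not determine the difficulty of a conditional moment problem. The hypothesis and critic classes enter the minimax rate separately, and a discrepancy rule with learned critics attains that rate without knowing the source parameter. We have not proved a matching lower bound when $\beta>1$ and $p<q<2$. At $q=2$ we determine the exponent but not the subpolynomial factors. It is also open whether the nets can be replaced by an efficient optimization procedure.

\appendix

\section{Proof of the Oracle Guarantee}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Condition on $I_\pre$ and fix $f\in\cG$. The variables $y_i=\zeta_{h_0,f}(W_i)/8$ are independent, centered, and bounded by $1/2$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, we have $\E\exp\{\sum_i(y_i-y_i^2)\}\le1$. By Markov's inequality, the ratio in \eqref{eq:D} at $h_0$ exceeds one with probability at most $1/(nK_n|\cG|)$. A union bound proves the first claim.

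When $D_n(h_0)\le1$, comparison with $h_0$ gives
\begin{equation}\label{eq:basic}
D_n(\hat h_\lambda)+\lambda(\|\hat h_\lambda\|_n^2-\|h_0\|_n^2)\le5/4 .
\end{equation}
For $\lambda\le1/2$ this implies $D_n(\hat h_\lambda)<2$, so the output always has $D_n(\hat h)\le2$. At the selected $\lambda$, \eqref{eq:var} and \eqref{eq:basic} give $\|\hat h-h_0\|^2\le5/(2\lambda)+6\Delta$.

It remains to show that $1/\lambda\le8\Delta$. This is clear if $\lambda=n$. Otherwise $D'=D_n(\hat h_{2\lambda})>2$, and the same two inequalities give
\[
D'-5/4\le2\lambda(\|h_0\|_n^2-\|\hat h_{2\lambda}\|_n^2)\le2\lambda\Delta(1+D').
\]
Since $(D'-5/4)/(1+D')\ge1/4$, the claim follows.
\end{proof}

\section{Proofs of the Upper Bounds}

The case $q=2$ follows by applying the theorem with a slightly larger exponent, because $\Lambda$ and $\Gamma$ are continuous in $q$ and the estimator does not use $q$. Assume therefore that $q\ne2$. Constants $c,C$ depend only on $(\beta,R,L,A,p,q)$. We may take $n$ large, since both errors are at most $2$.

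\subsection{Scales and a Product Inequality}

Put $\sigma=n^{-1/\Lambda}$. Define $\eps,\tau,\omega,\rho\in\mathcal S_n$ by rounding
\[
\sigma^b,\qquad\sigma^{1+b},\qquad n^{-1/\Gamma},\qquad n^{-1/\max\{2+q,p\}},
\]
respectively, up to powers of two. Since $\Lambda/(1+b)\le\Gamma\le\max\{2+q,p\}$ and $b\le1$,
\begin{equation}\label{eq:order}
\tau\le\omega\le\rho,\qquad \tau\le C\eps^2,\qquad(\tau/\eps)^2\le C\tau .
\end{equation}
The inequality $\Lambda\ge\Lambda_2$ gives
\begin{equation}\label{eq:ntau}
n\tau^2\ge c\sigma^{-q}\quad\text{if }q<2,\qquad
n\tau^2\ge c\eps^2\tau^{-q}\quad\text{if }q>2.
\end{equation}
In both cases, by \eqref{eq:order},
\begin{equation}\label{eq:ntau2}
n\tau^2\ge c\,\tau^{-q/2}\max\{1,\tau^{1-q/2}\}.
\end{equation}
In particular, $n\tau^2$ exceeds a positive power of $n$ and hence dominates every power of $\log n$.

Spectral interpolation gives $|\ip{h_0}{u}|\le R\|\T u\|^b\|u\|^{1-b}$ for all $u\in\tilde\cH$ \citep[Lemma A.1]{tan2026}. The right side is at most $R\sigma^b(\|u\|+\|\T u\|/\sigma)$, so
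\begin{equation}\label{eq:source}
|\ip{h_0}{u}|\le C\eps^2\bigl(\|u\|/\eps+\|\T u\|/\tau\bigr).
\end{equation}

For a finite class, let $J_\cA(s)=\int_0^s\sqrt{1+\log N(t,\cA)}\,dt$. This function is concave, so $J_\cA(Ks)\le KJ_\cA(s)$ for $K\ge1$. Discretizing the scalar in the definitions of $\cU$ and $\cV$ shows that they have entropy exponents $p$ and $q$. Hence, for $t\le1$, every subset of $\cH_r$ or $\cU_r$ has entropy at most $C\max\{t,r\}^{-p}$, and every subset of $\cV_r-\cV_r$ has entropy at most $C\max\{t,r\}^{-q}$. For $\tau\le s\le1$,
\[
\int_0^s\max\{t,\tau\}^{-\gamma/2}dt\le C_\gamma
\begin{cases}s^{1-\gamma/2},&\gamma<2,\\ \log(e/\tau),&\gamma=2,\\ \tau^{1-\gamma/2},&\gamma>2.\end{cases}
\]
Write $\cW_r=\cU_r\cup(\cV_r-\cV_r)$, which contains $\cV_r$. For all $r\ge\tau$ and $\eta\ge\tau$ we obtain
\begin{align}
\eps J_\cB(\eta/\eps)&\le C\sqrt n\,\tau\eta
&&\text{for }\cB\subset\cV_r-\cV_r,\label{eq:J2}\\
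J_\cA(1)&\le C\sqrt n\,\tau
&&\text{for }\cA\subset\cH_r\cup\cW_r.\label{eq:J1}
\end{align}
Indeed, \eqref{eq:ntau} gives \eqref{eq:J2} at $\eta=\tau$, and concavity extends it to larger $\eta$. The choice $\eta=\eps$ gives \eqref{eq:J1} for $\cV_r-\cV_r$. For $\cH_r$ and $\cU_r$, use \eqref{eq:ntau2} if $p\le2$. If $p>2$, use $n\tau^p\ge1$, which follows from $\Lambda\ge\Lambda_3$.

We use two standard facts about $M=\max_{g\in\mathcal K}|(\E_n-\E)g|$ for a finite class $\mathcal K$ bounded by $B$. Symmetrization and Dudley's inequality \citep[Lemma 2.3.1 and Corollary 2.2.8]{vdv1996} give
\[
\E M\le\frac{C}{\sqrt n}\,\E\int_0^{\max_g\|g\|_n}\sqrt{1+\log N(z,\mathcal K,\|\cdot\|_n)}\,dz .
\]
Talagrand's inequality \citep{bousquet2002} gives, with probability at least $1-e^{-x}$,
\[
M\le2\E M+C\bigl(\max_g\|g\|\sqrt{x/n}+Bx/n\bigr).
\]
The next proof handles the random radii as in \citet{vdv2011}.

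\begin{lemma}[Products]\label{lem:prod}
Let $\cA,\cB$ be finite classes bounded by $4$. Suppose that $a$ is at least $\max_{\phi\in\cA}\|\phi\|$ and $J_\cA(1)/\sqrt n$, and that $s$ is at least $\max_{\chi\in\cB}\|\chi\|$ and $J_\cB(1)/\sqrt n$. Then, with probability at least $1-e^{-x}$,
\[
\max_{\phi\in\cA,\,\chi\in\cB}|(\E_n-\E)\phi\chi|
\le C\,\frac{sJ_\cA(1)+aJ_\cB(s/a)+s\sqrt x}{\sqrt n}+\frac{Cx}n .
\]
\end{lemma}

\begin{proof}
Let $\hat a$ and $\hat s$ be the largest empirical norms in $\cA$ and $\cB$. Then $\|\phi\chi\|_n\le4\hat s$ and
\[
\|\phi\chi-\phi'\chi'\|_n\le\hat s\|\phi-\phi'\|_\infty+\hat a\|\chi-\chi'\|_\infty .
\]
The products therefore have an empirical $z$-net of size $N(z/(2\hat s),\cA)\,N(z/(2\hat a),\cB)$, and
\begin{equation}\label{eq:dudley}
\E\max|(\E_n-\E)\phi\chi|\le Cn^{-1/2}\,\E[\hat sJ_\cA(1)+\hat aJ_\cB(\hat s/\hat a)].
\end{equation}
Apply \eqref{eq:dudley} with both classes equal to $\cB$. It gives $\E\hat s^2\le s^2+Cs\,\E\hat s$, so $\E\hat s\le Cs$. In the same way, $\E\hat a\le Ca$. The map $(a,s)\mapsto aJ_\cB(s/a)$ is nondecreasing in each argument and homogeneous of degree one. Thus
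\[
\hat aJ_\cB(\hat s/\hat a)\le(\hat a/a+\hat s/s)\,aJ_\cB(s/a).
\]
Substitute this in \eqref{eq:dudley} and apply Talagrand's inequality with $\|\phi\chi\|\le4s$.
\end{proof}

By \eqref{eq:J1}, every radius that is at least $\tau$ meets the entropy requirement of this lemma for the classes below, after multiplication by a constant.

\subsection{The Preliminary Sample}

\begin{lemma}[Norm comparisons and the local first stage]\label{lem:first}
Fix $r\in\mathcal S_n\cap[\tau,\eps]$. With probability at least $1-C/n$:
\begin{enumerate}
\item[(a)] $|(\E_\pre-\E)hh'|+|(\E_n-\E)hh'|\le C\tau$ for all $h,h'\in\cH$;
\item[(b)] $\bigl|\|\phi\|_\pre-\|\phi\|\bigr|\le Cr$ for all $\phi\in\cW_r$;
\item[(c)] $\|\hat f_{u,r}-\T u\|\le Cr$ for all $u\in\cU_r$ with $\|u\|\le2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:prod} $O(\log n)$ times, always with $x=2\log n\le n\tau^2$. For (a), take $\cA=\cB=\cH_\tau$ with constant radii. Passing from the net to $\cH$ adds $C\tau$.

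Next, for each dyadic $\eta\in[r,4]$, take $\cA=\cB=\{\phi\in\cW_r:\|\phi\|\le\eta\}$. By \eqref{eq:J1}, the bound is $C\tau\eta$. Hence
\begin{equation}\label{eq:sq}
|(\E_\pre-\E)\phi^2|\le Cr(\|\phi\|+r),\qquad\phi\in\cW_r .
\end{equation}
If $\|\phi\|\ge r$, division by $\|\phi\|$ gives (b). Otherwise both norms are at most $Cr$.

For the same values of $\eta$, take $\cA=\{\phi\in\cW_r:\|\phi\|\le3\eps\}$ and $\cB=\{d\in\cV_r-\cV_r:\|d\|\le\eta\}$. By \eqref{eq:J2} and \eqref{eq:J1}, the bound is again $C\tau\eta$. Hence
\begin{equation}\label{eq:cross}
|(\E_\pre-\E)\phi d|\le Cr(\|d\|+r),\qquad\phi\in\cA,\ d\in\cV_r-\cV_r .
\end{equation}
Given $u$ as in (c), choose $f^*\in\cV_r$ with $\|f^*-\T u\|\le r$, and put $d=\hat f_{u,r}-f^*$. Both $u$ and $f^*$ belong to $\cA$. Least-squares optimality gives $\E_\pre[d^2-2(u-f^*)d]\le0$, whereas
\[
\E[d^2-2(u-f^*)d]=\|d\|^2-2\ip{\T u-f^*}{d}\ge\|d\|^2-2r\|d\|.
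\]
By \eqref{eq:sq} and \eqref{eq:cross}, $\|d\|^2\le Cr(\|d\|+r)$, which proves (c).
\end{proof}

\begin{lemma}[A dual critic]\label{lem:dual}
Suppose that $\Lambda<(1+b)\max\{2+q,p\}$. Then $\log|\cG_{\tau,\eps,\rho}|\le Cn\tau^2$. With probability at least $1-C/n$, this family contains a critic $f_g$ such that $\|f_g\|\le C\tau$ and
\begin{equation}\label{eq:cert}
\ip{h_0}{u}\le(\eps/\tau)^2\ip{f_g}{\T u}
+C\eps^2\bigl(1+\|u\|/\eps+\|\T u\|/\rho\bigr)\qquad\text{for all }u\in\cU .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Lambda\ge\Lambda_3$, the hypothesis forces $p<2+q$. Thus $\rho\asymp n^{-1/(2+q)}$, and $\tau/\rho$ tends to zero as a power of $n$. Also $\Lambda_1<(1+b)(2+q)$, so $\Lambda_1=2+2b+pb$. Therefore $\log|\cG_{\tau,\eps,\rho}|\le A\eps^{-p}\le Cn\tau^2$.

\emph{Step 1: inner products of critics.} Apply Lemma~\ref{lem:prod} with both classes equal to $\{f\in\cV_\tau:\|f\|\le2\rho\}$ and $x=\log n$. Since $\sqrt n\rho\asymp\rho^{-q/2}$, all $f,f'$ in this class satisfy
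\begin{equation}\label{eq:gram}
|\ip{f}{f'}_\pre-\ip{f}{f'}|
\le\frac{C\rho^{-q/2}\max\{1,\tau^{1-q/2}\}\log n}{n}
\le C\tau^2(\tau/\rho)^{q/2}\log n\le C\tau^2,
\end{equation}
where the second inequality is \eqref{eq:ntau2}. Work on this event and on that of Lemma~\ref{lem:first} with $r=\tau$.

Call the pairs that define $\mathcal C=\mathcal C_{\tau,\eps,\rho}$ its generators. Since $\tau=o(\eps)$ and $\tau=o(\rho)$, parts (b) and (c) of Lemma~\ref{lem:first} show that every generator $(u,f)$ has
\[
\|u\|\le2\eps,\qquad\|f\|\le2\rho,\qquad\|f-\T u\|\le C\tau .
\]
These bounds extend to $\mathcal C$ by convexity, and \eqref{eq:gram} extends by bilinearity. No entropy bound for the convex hull is needed.

\emph{Step 2: the optimality condition.} Choose $g\in\cH_\eps$ with $\|g-h_0\|_\infty\le\eps$. Lemma~\ref{lem:first}(a) and \eqref{eq:order} give $|\ip{g}{u}_\pre-\ip{h_0}{u}|\le C\tau+2\eps^2\le C\eps^2$ on $\mathcal C$. The first-order condition for \eqref{eq:dual} is
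\[
\ip{f_g}{f-f_g}_\pre\ge(\tau/\eps)^2\ip{g}{u-u_g}_\pre,\qquad(u,f)\in\mathcal C .
\]
In population terms it implies
\begin{equation}\label{eq:foc}
\ip{f_g}{f-f_g}\ge(\tau/\eps)^2\ip{h_0}{u-u_g}-C\tau^2,\qquad(u,f)\in\mathcal C .
\end{equation}
By \eqref{eq:source} and $\|\T u_g\|\le\|f_g\|+C\tau$,
\[
(\tau/\eps)^2|\ip{h_0}{u_g}|\le C(\tau^2+\tau\|f_g\|).
\]
Taking $(u,f)=(0,0)$ in \eqref{eq:foc} now gives $\|f_g\|\le C\tau$. Substituting this bound back, and replacing $f$ by $\T u$ at a cost of $C\tau^2$, we obtain
\begin{equation}\label{eq:local}
(\tau/\eps)^2\ip{h_0}{u}\le\ip{f_g}{\T u}+C\tau^2
\end{equation}
for the first coordinate $u$ of every generator.

\emph{Step 3: extension to $\cU$.} Let $u\in\cU$ satisfy $\|u\|\le\eps/2$ and $\|\T u\|\le\rho/2$, and let $u'\in\cU_\tau$ be within $\tau$ of $u$. Lemma~\ref{lem:first} gives $\|u'\|_\pre\le\eps/2+C\tau\le\eps$ and $\|\hat f_{u',\tau}\|_\pre\le\rho/2+C\tau\le\rho$. So \eqref{eq:local} holds for $u'$. Replacing $u'$ by $u$ changes each side by at most $C\tau^2$, by \eqref{eq:order}. Hence \eqref{eq:local} holds for $u$ with a larger constant. For arbitrary $u\in\cU$, apply this conclusion to $u/(1+2\|u\|/\eps+2\|\T u\|/\rho)\in\cU$. This proves \eqref{eq:cert}.
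\end{proof}

\subsection{The Fitting Sample}

\begin{lemma}[Control by the discrepancy]\label{lem:power}
Condition on $I_\pre$. Let $\cG\in\mathfrak G$, $r\in\{\tau,\omega,\rho\}$, and $K\ge1$ satisfy $\log|\cG|\le Knr^2$. With probability at least $1-C/n$, the following hold for all $h\in\cH$, with $e=h_0-h$.
\begin{enumerate}
\item[(a)] Every $f\in\cG$ with $\|f\|\le3Kr$ satisfies $\ip{f}{\T e}\le C_Kr^2\{1+D_n(h)\}$.
\item[(b)] Let $s>0$, and suppose that for every $u\in\cU$ with $\|u\|\le s$ some $f\in\cG$ has $\|f-\T u\|\le Kr$. Then $\|\T e\|\le C_Kr\{1+D_n(h)+\|e\|/s\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=\log(n|\cG|)\le C_Knr^2$ and fix $f$ as in (a). We have $|f|\le2$, $|m(W;f)|\le2$, and $\E[m(W;f)^2]\le L\|f\|^2$. Bernstein's inequality gives, with probability at least $1-Ce^{-x}$,
\[
\E_n[f^2]+\E_n[m(W;f)^2]+|\E_n\zeta_{h_0,f}|\le C_Kr^2 .
\]
Lemma~\ref{lem:prod} with $\cA=\cU_r$ and $\cB=\{f\}$ gives $|(\E_n-\E)uf|\le C_Kr^2$ for all $u\in\cU_r$, with probability at least $1-e^{-x}$. This extends to $\cU$ at a cost of $r(\|f\|_n+\|f\|)\le C_Kr^2$. Take a union bound over $f$. By \eqref{eq:D} and $\zeta_{h,f}^2\le2m(W;f)^2+2f^2$,
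\[
\E_n\zeta_{h,f}\le A_n(\cG)D_n(h)+\E_n[\zeta_{h,f}^2]/8\le C_Kr^2\{1+D_n(h)\}.
\]
Part (a) follows from $\ip{f}{\T e}=\E_n\zeta_{h,f}-\E_n\zeta_{h_0,f}-(\E_n-\E)ef$.

For (b), we may assume that $\|\T e\|>2Kr\max\{1,\|e\|/s\}$. Then $u=2Kr\,e/\|\T e\|$ lies in $\cU$, with $\|u\|\le s$ and $\|\T u\|=2Kr$. The corresponding critic has $\|f\|\le3Kr$ and
\[
\ip{f}{\T e}\ge\ip{\T u}{\T e}-Kr\|\T e\|=Kr\|\T e\| .
\]
Now apply (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We intersect a bounded number of events, each of probability at least $1-C/n$. Write $e=h_0-h$.

The net critics satisfy $\log|\cV_\rho|\le C\rho^{-q}\le Cn\rho^2$ and approximate all of $\T\cU$ within $\rho$. Lemma~\ref{lem:power}(b) with $s=2$ gives
\begin{equation}\label{eq:weak0}
\|\T e\|\le C\rho\{1+D_n(h)\},\qquad h\in\cH .
\end{equation}
We claim that
\begin{equation}\label{eq:key}
\ip{h_0}{e}\le C\eps\|e\|+C\eps^2\{1+D_n(h)\},\qquad h\in\cH .
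\end{equation}
If $\Lambda=(1+b)\max\{2+q,p\}$, then $\tau=\rho$, and the claim follows from \eqref{eq:source} and \eqref{eq:weak0}. Otherwise Lemma~\ref{lem:dual} applies. In \eqref{eq:cert} with $u=e$, bound $\ip{f_g}{\T e}$ by Lemma~\ref{lem:power}(a) with $r=\tau$, and bound $\|\T e\|/\rho$ by \eqref{eq:weak0}. This again gives \eqref{eq:key}.

Now $\|e\|^2=\|h\|^2-\|h_0\|^2+2\ip{h_0}{e}$. By Lemma~\ref{lem:first}(a), replacing the two squared norms on the right by their empirical versions costs $C\tau\le C\eps^2$. Then \eqref{eq:key} and Young's inequality give \eqref{eq:var} with $\Delta=C\eps^2$. Proposition~\ref{prop:oracle} yields $\|\hat h-h_0\|\le C\eps$ and $D_n(\hat h)\le2$.

For the weak error, suppose first that $p\ge q$. Then $\Gamma=\max\{2+q,p\}$, so $\omega=\rho$ and \eqref{eq:weak0} suffices. If $p<q$, then $\Lambda\ge\Lambda_1=2+b(2+p)$ and $\Lambda\ge\Lambda_2$. These imply $\Lambda\ge b\Gamma$, and hence $\tau\le\omega\le\eps$. By Lemma~\ref{lem:first}(c) with $r=\omega$, the regression critics $\cG_\omega$ approximate $\T u$ within $C\omega$ for every $u\in\cU$ with $\|u\|\le\eps$. Moreover, $\log|\cG_\omega|\le C\omega^{-p}\le Cn\omega^2$ because $\Gamma\ge2+p$. Lemma~\ref{lem:power}(b) with $s=\eps$ gives $\|\T(\hat h-h_0)\|\le C\omega$.

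The exceptional event adds at most $C/n$ to either risk, which is smaller than the stated rates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dr}]
Condition on the fitted functions, and put $d_n=\psi(W;\hat h,\hat\nu)-\psi(W;h_0,\nu_0)$. The two moment equations give $\E\psi(W;h_0,\nu_0)=\theta_0$ and $\E d_n=-\ip{\T(\hat h-h_0)}{\hat\nu-\nu_0}$. By Theorem~\ref{thm:upper},
\[
|\E d_n|\le\min\bigl\{\|\hat h-h_0\|\,\|\T^*(\hat\nu-\nu_0)\|,\ \|\T(\hat h-h_0)\|\,\|\hat\nu-\nu_0\|\bigr\}=o_p(n^{-1/2}).
\]
Both strong errors tend to zero, so boundedness and the continuity conditions give $\E d_n^2=o_p(1)$. By Chebyshev's inequality, the average of $d_n$ over the third sample is $o_p(n^{-1/2})$. The central limit theorem for $\psi(W;h_0,\nu_0)$ completes the proof.
\end{proof}

\section{Proof of the Lower Bounds}

We prove Theorem~\ref{thm:lower} for a sample of size $n$. Doubling the sample changes only the constants.

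\subsection{The Classes and Two Testing Bounds}

For $t\in\{1,1/2,1/4,\ldots\}$, take disjoint index sets $I_t$ and $J_t$ with
\[
|I_t|=\lceil e^{t^{-p}}\rceil+1,\qquad|J_t|=\lceil e^{t^{-q}}\rceil+1 .
\]
Reserve one index, written $\star$, in each of $I_1$ and $J_1$. All other indices used below differ from it. The variables $X$ and $Z$ have coordinates in $\{-1,0,1\}$, indexed by $\bigcup_tI_t$ and $\bigcup_tJ_t$. Write $x_i$ and $z_j$ for the coordinate functions.

An \emph{atom} is a function $cx_i$ with $i\in I_t$, or $cz_j$ with $j\in J_t$, where $|c|\le t/12$. Let $\cH$ consist of the sums of three $x$-atoms, and $\cF$ of the sums of twelve $z$-atoms. Both classes are bounded by one. Atoms with $t\le s$ are within $s$ of zero. The remaining $x$-indices number at most $e^{Cs^{-p}}$, and the remaining $z$-indices at most $e^{Cs^{-q}}$. Discretizing the coefficients gives Assumption~\ref{a:entropy}. If $h_0\in\cH$, closedness holds whenever $\T$ maps each $x$-atom to a sum of at most two $z$-atoms.

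We use the mixture method \citep{ingster2003}. Suppose that $P_0$ and $P_1,\ldots,P_N$ have densities $d_0$ and $d_0+g_i$ with respect to a probability measure, where
\[
d_0\ge\tfrac12,\qquad|g_i|\le\tfrac14,\qquad\textstyle\int g_i^2\le v,\qquad\int g_ig_{i'}/d_0=0\quad(i\ne i').
\]
Expanding the second moment of the likelihood ratio gives
\begin{equation}\label{eq:mix}
\chi^2\Bigl(\frac1N\sum_iP_i^n,\ P_0^n\Bigr)\le\frac{(1+2v)^n-1}{N}\le\frac{e^{2nv}}N .
\end{equation}
In each application, $g_i$ has as a factor a symmetric coordinate that appears in neither $d_0$ nor $g_{i'}$, which ensures the orthogonality. Suppose further that $x_1,\ldots,x_N$ are orthonormal under a common law of $X$. Since $\|\hat h\|\le1$, at most $\tau^{-4}$ indices have $|\ip{\hat h}{x_i}|>\tau^2$. Together with $dP_i^n/dP_0^n\le2^n$, this gives
\begin{equation}\label{eq:bessel}
\frac1N\sum_iP_i^n\bigl(|\ip{\hat h}{x_i}|>\tau^2\bigr)\le\frac{2^n\tau^{-4}}N .
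\end{equation}

Let $U$ be the law under which $Y$ and all coordinates are independent uniform signs. In this appendix, $\sigma\le1/8$ and $\eps\le\sigma^b$ are powers of two, and $\tau=\eps\sigma$. For $|\kappa|\le1/12$ define
\[
d_{k,j,\kappa}=(1+\sigma X_kZ_j)(1+S)+\kappa\sigma YZ_j .
\]
We set $S=0$ until Section~\ref{sec:lift}. The divergence bounds below hold unchanged for any centered function $S$ of $(X_\star,Z_\star,Y)$ with $|S|\le1/4$, and for every such $S$ we have $d_{k,j,\kappa}\ge1/2$. Within each construction, the marginal laws of $X$ and $Z$ are fixed. Each stated $h_0$ lies in the range of $\T^*$ and is therefore the least-norm solution.

\subsection{Source Parameters up to One}

\emph{Construction 1: outcome noise.} Let $N=\lceil\exp\min\{\eps^{-p},\tau^{-q}\}\rceil$. Label $N$ indices in each of $I_\eps$ and $J_\tau$ by $1,\ldots,N$, and put $\kappa=\eps/12$. Let $P_j$ have $U$-density
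\[
d_{j,j,\kappa}\prod_{k\le N,\ k\ne j}(1+\sigma X_kZ_k).
\]
Then $\T x_k=\sigma z_k$ and $\T^*z_k=\sigma x_k$ for $k\le N$, and $\T$ annihilates the other coordinates. Thus atoms map to atoms. Since $\E[Y\mid Z]=\kappa\sigma Z_j$, the solution is $h_0=\kappa x_j$, with source norm $\kappa\sigma^{-\beta}\le1$.

The law with $\kappa=0$ does not depend on $j$. The Kullback--Leibler divergence of $P_j$ from it is at most the $\chi^2$ divergence, which is at most $\tau^2$. Suppose that
\begin{equation}\label{eq:c1}
n\tau^2\le c\min\{\eps^{-p},\tau^{-q}\}
\end{equation}
for a small $c$, and that $N\to\infty$. By Fano's inequality, the maximizer of $k\mapsto\ip{\hat h}{x_k}$ differs from $j$ with average probability at least $1/2$. On that event $\sum_{k\le N}\ip{\hat h-h_0}{x_k}^2\ge\kappa^2/2$. The strong error is then at least $\kappa/\sqrt2$, and the weak error is at least $\sigma\kappa/\sqrt2$.

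With $\eps\asymp\sigma^b$, condition \eqref{eq:c1} permits $\sigma\asymp n^{-1/\Lambda_1}$, which gives strong error of order $n^{-b/\Lambda_1}$. With $\sigma=1/8$, it gives weak error of order $n^{-1/(2+\min\{p,q\})}$. The latter models belong to $\mathcal P_\beta$ for every $\beta$ once $n$ is large.

\medskip
\emph{Construction 2: an unknown instrument.} Put $(s,\pi)=(1,\eps^2)$ if $q<2$, and $(s,\pi)=(\eps,1)$ if $q\ge2$. In both cases $s\sqrt\pi=\eps$. Use the base measure $\pi U+(1-\pi)\delta_0$, where $\delta_0$ sets all variables to zero. Fix $k\in I_s$. For $j\in J_{s\sigma}$ and $\kappa=\pm s/12$, let $P_{j,\kappa}$ have density $d_{k,j,\kappa}$.

Here $\T x_k=\sigma z_j$, $\T^*z_j=\sigma x_k$, and $\T$ annihilates the other coordinates. Atoms again map to atoms. The solution $h_0=\kappa x_k$ has norm $\eps/12$, so its source norm is at most one.

Apply \eqref{eq:mix} with $d_0=1+S$ and $v=2\pi\sigma^2$. If
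\begin{equation}\label{eq:c2}
n\pi\sigma^2\le(s\sigma)^{-q}/8
\end{equation}
and $\sigma\to0$, then for both signs of $\kappa$ the mixture over $j$ is within $o(1)$ in total variation of the same law. The statistic $\hat\kappa=\ip{\hat h}{x_k}/\pi$ therefore has $|\hat\kappa-\kappa|\ge s/12$ with average probability at least $1/2-o(1)$. Projecting on $x_k$ and on $z_j$ gives
\[
\|\hat h-h_0\|\ge\sqrt\pi\,|\hat\kappa-\kappa|,\qquad
\|\T(\hat h-h_0)\|\ge\sigma\sqrt\pi\,|\hat\kappa-\kappa| .
\]
With $\eps\asymp\sigma^b$, condition \eqref{eq:c2} permits $\sigma\asymp n^{-1/\Lambda_2}$. The two errors are then at least of order $n^{-b/\Lambda_2}$ and $n^{-(1+b)/\Lambda_2}$.

\medskip
\emph{Construction 3: an unknown regressor.} Fix $k\in I_1$ and $j\in J_1$, and put $\kappa=\eps/48$. Let $P_0$ have $U$-density $d_{k,j,\kappa}$. Its solution is $\kappa x_k$, with source norm at most one. For $i\in I_\tau$, let $P_i$ have density $d_{k,j,\kappa}+X_iZ_j/4$. Under $P_i$,
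\[
\T^*z_j=\phi:=\sigma x_k+x_i/4,\qquad\T\phi=\|\phi\|^2z_j,\qquad h_0=\kappa\sigma\phi/\|\phi\|^2 .
\]
The coefficient of $x_i$ in $h_0$ is at most $\tau/12$, and that of $x_k$ is at most $\kappa/4$. Thus $h_0\in\cH$. Its source norm is at most $4^\beta\tau$, which tends to zero. Under all these laws, atoms map to atoms on $z_j$.

If $n\le\tau^{-p}$, then \eqref{eq:mix} with $v=1/16$ shows that the mixture of the $P_i^n$ is within $o(1)$ of $P_0^n$ in total variation. The coefficients of $x_k$ under the two hypotheses differ by at least $3\kappa/4$. Under one of them, the strong error is therefore at least $3\kappa/8$ with probability $1/2-o(1)$ or more. Taking $\eps\asymp\sigma^b$ and $\sigma\asymp n^{-1/\Lambda_3}$ gives the order $n^{-b/\Lambda_3}$.

For the weak error, use instead the densities $1+Z_j(X_i/4+\tau Y/48)$, $i\in I_\tau$. Now $h_0=\tau x_i/12$, and these models belong to $\mathcal P_\beta$ for every $\beta$ once $n$ is large. The weak error is at least $|\ip{\hat h}{x_i}/4-\tau/48|$. If $n\le\tau^{-p}$, the right side of \eqref{eq:bessel} is at most $\tau^{-4}(2/e)^{\tau^{-p}}$, which tends to zero. This gives weak error of order $n^{-1/p}$.

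Taking the largest of these bounds proves Theorem~\ref{thm:lower} for $\beta\le1$.

\subsection{Source Parameters above One}\label{sec:lift}

Let $\beta>1$, so that $b=1$. The weak bounds $n^{-1/(2+\min\{p,q\})}$ and $n^{-1/p}$ have been proved for every $\beta$. If $q<2$ and $q\le p$, then $\Lambda_2\le\Lambda_1$ and $\Lambda_2/2\le2+q$, so Construction 2 is not needed. It therefore suffices to modify Constructions 1 and 3, and Construction 2 with $\pi=1$.

Take $\eps=c_\beta\sigma$, where $c_\beta\le16^{-\beta}$ is a fixed power of two, and set
\[
\mu=\frac{|\kappa|}{8\sigma},\qquad S=\frac{Z_\star(X_\star+\mu Y)}8 .
\]
The number $\mu\le c_\beta/96$ is the same for all hypotheses of a construction, so the divergence bounds still hold. Each solution gains the atom $\mu x_\star$, and $\T x_\star=z_\star/8$. The laws $P_i$, $i\in I_\tau$, of Construction 3 belong to $\mathcal P_\beta$ for large $n$, because their solutions involve only singular values of at least $1/8$.

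Every other law has a factor $d_{k,j,\kappa}$ and solution $h_0=\kappa x_k+\mu x_\star$. Choose a dyadic $t<\tau$ so small that $|I_t|\ge4^n\tau^{-4}$. For $l\in I_t$, replace that factor by
\[
d_{k,j,\kappa}+X_l\{Z_\star-\operatorname{sgn}(\kappa)Z_j\}/8 .
\]
The density remains positive. The marginal laws of $X$ and $Z$ and the regression $\E[Y\mid Z]$ are unchanged. An atom on $x_l$ now maps to two $z$-atoms, and the images of the other atoms are unchanged. Furthermore,
\[
\T^*z_j=\sigma x_k-\operatorname{sgn}(\kappa)x_l/8,\qquad
\T^*z_\star=(x_\star+x_l)/8,\qquad
h_0=\T^*\{(\kappa/\sigma)z_j+8\mu z_\star\}.
\]
The span of $z_j$ and $z_\star$ is invariant under $\T\T^*$, and
\[
\|\T^*(az_j+a'z_\star)\|^2\ge\frac{a'^2+(a'-\operatorname{sgn}(\kappa)a)^2}{64}\ge\frac{a^2+a'^2}{256}.
\]
Thus $h_0$ is a combination of singular functions with singular values at least $1/16$. Its source norm is at most $16^\beta\|h_0\|\le1$, so the modified law belongs to $\mathcal P_\beta$.

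By \eqref{eq:mix} with $v=1/16$, the mixture over $l$ of the modified $n$-sample laws is within $o(1)$ in total variation of the unmodified law, uniformly over the hypotheses. In Construction 1, the product over $k\ne j$ is absorbed into the base measure for this step. Neither $h_0$ nor the law of $X$ depends on $l$, so all three strong lower bounds carry over.

Finally, in Construction 2,
\[
\ip{\T(\hat h-h_0)}{z_j}=\sigma(\hat\kappa-\kappa)-\operatorname{sgn}(\kappa)\ip{\hat h}{x_l}/8 .
\]
By \eqref{eq:bessel}, the last term is at most $\tau^2$ in absolute value with average probability tending to one. The first term is at least $\tau/12$ in absolute value with average probability $1/2-o(1)$ or more. The weak lower bound of order $\tau$ therefore also carries over, which completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
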